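# A short convergence proof for the Majorize-Minimize linesearch in barrier function optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the majorize-minimize linesearch designed by Chouzenoux, Moussaoui and Idier for criteria with a barrier on linear constraints. We give short, self-contained proofs of their majorization theorem and of their convergence theorem, under the original assumptions. Convergence follows from evaluating the first majorant at a trial point, so neither the Wolfe condition nor any bound on the computed stepsize is needed. The Lipschitz assumption on the gradient can be replaced by compactness of the initial level set inside the open feasible domain, and the guaranteed decrease does not depend on the number of linesearch iterations.

## 1. Introduction

Many inversion methods recover an object $x^o\in\mathbb R^N$ from noisy data $y=Kx^o+\epsilon$ by minimizing a criterion $F$ made of a data fidelity term and a penalty. With Poisson noise or an entropic penalty, $F$ contains a *barrier*, whose gradient blows up at the boundary of the feasible domain. The minimization is commonly carried out by the iteration

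$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_k^Td_k<0,\qquad g_k=\nabla F(x_k), \tag{1}$$

where the stepsize $\alpha_k$ has to take this singularity into account.

Chouzenoux, Moussaoui and Idier [1] compute $\alpha_k$ by $J$ majorize-minimize (MM) iterations on a log-quadratic function. They prove that this function majorizes the criterion along $d_k$ [1, Theorem 1], and that $\|g_k\|\to0$ for gradient related directions and any $J\ge1$ [1, Theorem 2]. The second proof takes three appendices, mostly spent on bounding the successive stepsizes from above and below.

We show that these bounds can be bypassed. The new value of the criterion lies below *every* value of the first majorant, and up to halfway to the boundary the curvature of that majorant grows by a factor of at most four. These two facts give the convergence theorem. The majorization theorem follows from the same curvature formula. Only elementary calculus is used, and no result of [1] is assumed.

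Section 2 sets the framework and discusses earlier analyses. Section 3 states the two theorems, which are proved in Appendices A to C. Section 4, which the convergence proof does not use, recovers the stepsize estimates on the level set as a by-product.

## 2. Linesearch for barrier criteria

### 2.1. Formulation of the criterion

As in [1], let $C_i(x)=c_i^Tx+\rho_i$ for $i=1,\dots,I$, and let $\mathcal C=\{x\mid C_i(x)>0\ \forall i\}$ be nonempty. The criterion is

$$F=P+B,\qquad B(x)=\sum_{i=1}^I\psi_i(C_i(x)), \tag{2}$$

where $P$ is differentiable on $\mathcal C$ and possibly nonconvex. Each $\psi_i$ is strictly convex and three times differentiable on $(0,+\infty)$, has a derivative that is unbounded at $0$, and satisfies

$$-\frac2u\,\ddot\psi_i(u)\le\dddot\psi_i(u)\le0,\qquad\forall u>0. \tag{3}$$

Examples are $-\log u$, $u\log u$ and $-u^\beta$ with $0<\beta<1$. We extend $F$ by its lower limit on the boundary of $\mathcal C$ and by $+\infty$ outside $\overline{\mathcal C}$, so that its level sets are closed.

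### 2.2. Restriction to the search direction

Given $x_k\in\mathcal C$ and $d_k\in\mathbb R^N$, put

$$f(\alpha)=F(x_k+\alpha d_k),\quad u_i(\alpha)=C_i(x_k+\alpha d_k),\quad \delta_i=c_i^Td_k,\quad \zeta_i(\alpha)=\delta_i^2\,\ddot\psi_i(u_i(\alpha)).$$

The values of $\alpha$ for which $x_k+\alpha d_k\in\mathcal C$ form an interval $(\alpha_-,\alpha_+)$ containing $0$. The end $\alpha_+$ is finite exactly when some $\delta_i$ is negative, and $\alpha_-$ exactly when some $\delta_i$ is positive.

### 2.3. Existing convergence analyses

Log-quadratic functions were used for interpolation by Murray and Wright [2], and as majorants in [1]. The convergence proof of [1] starts from the closed-form minimizer of the majorant. Four lemmas and a recursive upper bound on the stepsizes lead to the first Wolfe condition. A concave minorant then gives a lower bound on the stepsizes. The Zoutendijk condition follows, and a theorem of Shi [3] concludes. We know of no shorter proof for this linesearch in the literature.

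The tools used below have precedents in other settings. Comparing the minimum of a model with its value at a trial point is classical for trust region methods [4, Chap. 4] and for MM algorithms with uniformly smooth majorants [5, Prop. 2.8]. For quadratic majorants, the decrease achieved by the first sub-iteration is exploited in [6]. These results do not apply directly here, because the majorants have unbounded curvature.

Integrating a curvature bound into a logarithmic majorant comes from the theory of self-concordance [7]. In that setting, Gao and Goldfarb [8, Lemmas 3.2 and 4.1, Theorem 5.1] also deduce convergence directly from the decrease of the majorant. Their stepsize is a different one, and their criterion must be convex and self-concordant, which (2) need not be.

## 3. Majorize-Minimize linesearch

### 3.1. The log-quadratic majorant

**Assumption 1.** *For every $x'\in\mathcal C$ there is a symmetric matrix $A(x')$ such that*

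$$P(x)\le P(x')+(x-x')^T\nabla P(x')+\tfrac12(x-x')^TA(x')(x-x'),\qquad\forall x\in\mathcal C. \tag{4}$$

*On each bounded subset of $\mathcal C$, the eigenvalues of $A$ lie between two positive constants.*

For $a\in(\alpha_-,\alpha_+)$, let

$$m_p=d_k^TA(x_k+ad_k)d_k,\qquad Z_1=\sum_{\delta_i>0}\zeta_i(a),\qquad Z_2=\sum_{\delta_i<0}\zeta_i(a).$$

These three numbers are nonnegative. The function introduced in [1] is

$$h(\alpha,a)=f(a)+(\alpha-a)\dot f(a)+\frac m2(\alpha-a)^2+\gamma\left[(\bar\alpha-a)\log\frac{\bar\alpha-a}{\bar\alpha-\alpha}-\alpha+a\right], \tag{5}$$

with

$$(\bar\alpha,m,\gamma)=\begin{cases}\big(\alpha_+,\ m_p+Z_1,\ (\alpha_+-a)Z_2\big)&\text{for }\alpha\in[a,\alpha_+),\\[2pt] \big(\alpha_-,\ m_p+Z_2,\ (\alpha_--a)Z_1\big)&\text{for }\alpha\in(\alpha_-,a].\end{cases} \tag{6}$$

The last term of (5) is omitted when $\bar\alpha$ is infinite. Changing the signs of $d_k$, $a$ and $\alpha$ exchanges the two cases of (6) and preserves the values of $f$ and $h$. It is therefore enough to study $\alpha\ge a$.

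The function $h(\cdot,a)$ has the same value and slope as $f$ at $a$. Differentiating (5) twice gives, on $[a,\alpha_+)$,

$$\ddot h(\alpha,a)=m_p+Z_1+w^2Z_2,\qquad w=\frac{\alpha_+-a}{\alpha_+-\alpha}\ge1. \tag{7}$$

If $\alpha_+=+\infty$, then $Z_2=0$ and we set $w=1$.

**Theorem 1.** *Let $F$ satisfy (2), (3) and Assumption 1. For all $x_k\in\mathcal C$, $d_k\in\mathbb R^N$ and $a\in(\alpha_-,\alpha_+)$, the function $h(\cdot,a)$ is a tangent majorant of $f$ at $a$:*

$$h(a,a)=f(a),\qquad h(\alpha,a)\ge f(\alpha)\quad\forall\alpha\in(\alpha_-,\alpha_+).$$

*Proof.* See Appendix A. □

### 3.2. Minimization of the majorant

**Lemma 1.** *In the setting of Theorem 1, let $d_k\ne0$. Then $h(\cdot,a)$ is $C^2$ on $(\alpha_-,\alpha_+)$, satisfies $\ddot h\ge m_p>0$, and has a unique minimizer in this interval.*

*Proof.* See Appendix B. □

The MM linesearch is thus well defined by

$$\alpha^0=0,\qquad\alpha^{j+1}=\arg\min_\alpha h(\alpha,\alpha^j),\qquad\alpha_k=\alpha^{J_k}, \tag{8}$$

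where the integers $J_k\ge1$ are arbitrary. In [1] they all equal $J$. The minimizer has a closed form [1, Eq. (23)], which we shall not need.

By Theorem 1, $f(\alpha^{j+1})\le h(\alpha^{j+1},\alpha^j)\le h(\alpha^j,\alpha^j)=f(\alpha^j)$. Consequently,

$$F(x_{k+1})\le f(\alpha^1)\le h(\alpha^1,0)\le h(\alpha,0),\qquad\forall\alpha\in(\alpha_-,\alpha_+). \tag{9}$$

### 3.3. Convergence analysis

Let $x_0\in\mathcal C$ and $\mathcal L_0=\{x\in\mathbb R^N\mid F(x)\le F(x_0)\}$. The second hypothesis of [1] is the following.

**Assumption 2.** *The set $\mathcal L_0$ has a bounded neighborhood $\mathcal V_0$ on which $F$ is differentiable and $\nabla F$ is $L$-Lipschitz.*

Only one consequence of it is needed for convergence.

**Lemma 2.** *Under Assumption 2, $\mathcal L_0$ is a compact subset of $\mathcal C$.*

*Proof.* The set $\mathcal L_0$ is closed and bounded. Since $F$ is finite around each of its points, it lies in the interior of $\overline{\mathcal C}$. This interior is $\mathcal C$, because $\mathcal C$ is open and convex. □

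**Remark 1.** One may prefer to leave $F$ undefined outside $\mathcal C$. Lemma 2 then follows from the barrier property on which [1] relies, namely that $\|\nabla F\|\to\infty$ at the boundary. Indeed, a Lipschitz gradient is bounded on the bounded set $\mathcal L_0$, so $\mathcal L_0$ has no limit point on the boundary.

**Theorem 2.** *Let $F$ satisfy (2), (3) and Assumption 1. Suppose that Assumption 2 holds, or merely that $\mathcal L_0$ is a compact subset of $\mathcal C$. Put $\Delta=F(x_0)-\min_{\mathcal L_0}F$. There is a constant $M>0$, independent of the directions $d_k$ and of the integers $J_k$, such that the iterates defined by (1) and (8) satisfy*

$$F(x_k)-F(x_{k+1})\ge\frac{\mu_k^2}{8M},\qquad\text{where }\ \mu_k=\frac{-g_k^Td_k}{\|d_k\|}. \tag{10}$$

*In particular, the Zoutendijk condition holds: $\sum_k\mu_k^2\le8M\Delta$. If moreover there are $\nu_1,\nu_2>0$ such that*

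$$\nu_1\|g_k\|^2\le-g_k^Td_k,\qquad\|d_k\|^2\le\nu_2\|g_k\|^2,\qquad\forall k, \tag{11}$$

*then $\sum_k\|g_k\|^2\le8M\Delta\,\nu_2/\nu_1^2$, and therefore $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* See Appendix C. □

This statement contains Theorem 2 and Property 3 of [1].

**Remark 2.** The compactness hypothesis is strictly weaker than Assumption 2. Take $N=1$, $B(x)=-\log x$, $P(x)=x^2-|x-1|^{3/2}$ and $x_0=1$. Assumption 1 holds with $A=2$, and $\mathcal L_0$ is compact in $(0,+\infty)$. However, $\nabla F$ is not Lipschitz near $x_0$.

## 4. Properties of the stepsize

In [1], the decrease of the criterion is deduced from estimates on the stepsize. Such estimates are of independent interest, and they can in turn be deduced from (10).

**Property 1.** *Let $F$ satisfy (2), (3) and Assumptions 1 and 2. Let $M$ be the constant chosen in Appendix C, and let $\nu\in(0,M]$ be a lower bound for the eigenvalues of $A$ on $\mathcal L_0$. There is $\sigma_{\min}>0$ such that, for every $x_k\in\mathcal L_0$, every descent direction $d_k$ and every $j\ge1$,*

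$$f(\alpha^j)\le f(0)+\frac14\sqrt{\frac{\nu}{Mj}}\;\alpha^j\,g_k^Td_k, \tag{12}$$

$$\alpha^j\ge\sigma_{\min}\frac{-g_k^Td_k}{\nu\|d_k\|^2}\ge\sigma_{\min}\,\alpha^1. \tag{13}$$

*Proof.* See Appendix D. □

These are the estimates of [1, Properties 1 and 2]. They are stated there for $x_k\in\mathcal V_0$, and here on the smaller set $\mathcal L_0$, which contains all the iterates. The Wolfe constant in (12) decays like $j^{-1/2}$, whereas the one given by [1, Eq. (C.30)] decays geometrically.

## 5. Conclusion

Both theorems of [1] follow from the curvature formula (7). The curvature of the barrier is at most $Z_1+w^2Z_2$, which gives the majorization. The factor $w$ is at most $2$ up to halfway to the boundary, which gives the convergence. Sub-iterations after the first matter only in that they do not increase the criterion.

The case where the level set reaches the boundary of $\mathcal C$, which can occur with an entropic barrier, is left open in [1, Sec. 4.2.2] and is not covered here.

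## Appendix A. Proof of Theorem 1

By symmetry, take $\alpha\in[a,\alpha_+)$. Condition (3) says exactly that $\ddot\psi_i(u)$ is nonincreasing and $u^2\ddot\psi_i(u)$ is nondecreasing.

If $\delta_i>0$, then $u_i(\alpha)\ge u_i(a)$, so the first monotonicity gives $\zeta_i(\alpha)\le\zeta_i(a)$.

If $\delta_i<0$, then $\alpha_+$ is finite, and $u_i$ is affine and decreasing with $u_i(\alpha_+)\ge0$. Hence

$$u_i(a)\ge u_i(\alpha)=\frac1w\,u_i(a)+\Big(1-\frac1w\Big)u_i(\alpha_+)\ge\frac{u_i(a)}w .$$

The second monotonicity then gives

$$\zeta_i(\alpha)\le\frac{u_i(a)^2}{u_i(\alpha)^2}\,\zeta_i(a)\le w^2\zeta_i(a).$$

Write $f=p+b$, with $p(\alpha)=P(x_k+\alpha d_k)$ and $b(\alpha)=B(x_k+\alpha d_k)$. Summing over $i$ and using (7),

$$\ddot b(\alpha)\le Z_1+w^2Z_2=\ddot h(\alpha,a)-m_p. \tag{A.1}$$

Let $q(\alpha)=p(a)+(\alpha-a)\dot p(a)+\frac12m_p(\alpha-a)^2$, so that $q\ge p$ by (4). The function $h(\cdot,a)-q-b$ vanishes at $a$ together with its derivative, and it is convex on $[a,\alpha_+)$ by (A.1). It is therefore nonnegative, and $h(\cdot,a)\ge q+b\ge f$. □

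## Appendix B. Proof of Lemma 1

At $a$, both branches of $h(\cdot,a)$ have value $f(a)$, slope $\dot f(a)$ and curvature $m_p+Z_1+Z_2$. So $h(\cdot,a)$ is $C^2$, and $\ddot h\ge m_p>0$ by (7) and symmetry. It remains to check that $h(\cdot,a)$ tends to $+\infty$ at both ends, and by symmetry we consider only $\alpha_+$.

If $\alpha_+=+\infty$, this follows from $\ddot h\ge m_p$. Otherwise some $\delta_i$ is negative. We have $\ddot\psi_i>0$: this function is nonnegative and nonincreasing, so a zero would make $\psi_i$ affine on a half-line. Thus $Z_2>0$, and the logarithmic term of (5) tends to $+\infty$ while the other terms stay bounded. □

## Appendix C. Proof of Theorem 2

Taking $\alpha=0$ in (9) shows that all iterates stay in $\mathcal L_0$. By compactness, there is $r>0$ such that every ball of radius $2r$ centered in $\mathcal L_0$ lies in $\mathcal C$. By Assumption 1 and the continuity of $\nabla^2B$, the eigenvalues of $A+\nabla^2B$ on $\mathcal L_0$ have an upper bound $M>0$. We choose it large enough that $\Delta\le2Mr^2$.

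Consider any $x_k\in\mathcal L_0$ and any descent direction $d_k$, and take $a=0$. Since $\alpha_+\ge2r/\|d_k\|$, we have $w\le2$ for $0\le\alpha\le r/\|d_k\|$. On this interval, (7) gives

$$\ddot h(\alpha,0)\le4(m_p+Z_1+Z_2)=4\,d_k^T\big(A(x_k)+\nabla^2B(x_k)\big)d_k\le4M\|d_k\|^2.$$

Integrating twice and using (9) at $\alpha=s/\|d_k\|$, we obtain

$$F(x_{k+1})\le F(x_k)-s\mu_k+2Ms^2,\qquad\forall s\in[0,r]. \tag{C.1}$$

The choice $s=r$ yields $r\mu_k\le\Delta+2Mr^2\le4Mr^2$. Hence $s=\mu_k/(4M)$ belongs to $[0,r]$, and for this value (C.1) is (10).

Summing (10) over $k$ gives $\sum_k\mu_k^2\le8M\Delta$. Finally, (11) implies $\mu_k^2\ge(\nu_1^2/\nu_2)\|g_k\|^2$, which proves the last assertion. □

## Appendix D. Proof of Property 1

Put $s_j=\alpha^j\|d_k\|$ and $D_j=f(0)-f(\alpha^j)$. Appendix C, applied with $J_k=j$, gives

$$D_j\ge\frac{\mu_k^2}{8M}. \tag{D.1}$$

Every point $x_k+\alpha^ld_k$ lies in $\mathcal L_0$. By Lemma 1, $h(\cdot,\alpha^l)$ therefore has curvature at least $\nu\|d_k\|^2$. As it is minimized at $\alpha^{l+1}$,

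$$f(\alpha^l)-f(\alpha^{l+1})\ge h(\alpha^l,\alpha^l)-h(\alpha^{l+1},\alpha^l)\ge\frac\nu2(s_{l+1}-s_l)^2.$$

Summing over $l<j$ and applying the Cauchy–Schwarz inequality gives $D_j\ge\nu s_j^2/(2j)$. The geometric mean of this bound and (D.1) yields (12).

The same curvature bound and $\dot h(0,0)=g_k^Td_k<0$ give $0<s_1\le\mu_k/\nu$, which is the second inequality of (13).

By convexity, $f\le h(\cdot,\alpha^l)\le f(\alpha^l)$ on the segment joining $\alpha^l$ and $\alpha^{l+1}$. For $l\ge1$ this segment avoids $0$, since $f(\alpha^l)<f(0)$. Hence $\alpha^j>0$. The segments with $l<j$ cover $[0,\alpha^j]$, so $x_k+\alpha d_k\in\mathcal L_0$ for all $\alpha\in[0,\alpha^j]$. Assumption 2 then gives $D_j\le\mu_ks_j+\frac L2s_j^2$.

Comparing with (D.1), we get $s_j\ge c\mu_k$, where $c$ is the positive root of $c+\frac L2c^2=\frac1{8M}$. This is the first inequality of (13), with $\sigma_{\min}=c\nu$. □
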